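# Learning Personalized Logit Prices from Fewer Transactions Than Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized logit model with $J$ products and $d$ customer features has about $Jd$ parameters. We show that the data needed to price well can grow only like $J+d$, without sparsity or low rank. The seller has $n$ independent records of nonpersonalized offers, which show each product with constant probability and at varying prices. Each product's coefficient norm and the total baseline attraction are bounded, and assortments are unconstrained. For well-conditioned sub-Gaussian features that satisfy a Poincaré inequality after Gaussian smoothing, a policy computed by convex programming has average revenue gap $O(((J+d)/n)^{1-\eta})$ for every $\eta>0$. For Gaussian features the gap is $O((J+d)/n)$, which we prove is minimax optimal. In contrast, estimating the individual coefficient vectors requires order $Jd$ records.

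**Keywords:** personalization • multinomial logit • pricing • sample complexity

## 1. Introduction

A firm that personalizes its offers must decide whether it has enough data to do so. Chen et al. (2021) formalize this question in a logit model where every product has its own price sensitivity and its own coefficients on customer features. They bound the error of the fitted parameters and convert it into a bound on lost revenue. A thousand products and a thousand features give a million parameters, so this route asks for millions of transactions.

We show that good prices can be learned long before the parameters can. We study unconstrained assortments and the revenue gap averaged over new customers. Assumption 1 below concerns exploration and bounded coefficients, and Assumption 2 concerns concentration of the features. Under these assumptions we prove three results.

1. **The sample complexity is additive.** A policy computed by convex programming has gap $O(((J+d)/n)^{1-\eta})$ for every $\eta>0$. It does not need to know the feature distribution, and the coefficient matrix may be dense and of full rank.
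2. **The rate is optimal for Gaussian features.** There one may take $\eta=0$, and a lower bound matches up to a constant. The mean squared error of the coefficient vectors is at least of order $\min\{1,Jd/n\}$.
3. **Product identities are essential.** A method that sees only whether each customer bought, and at what price, has worst-case gap at least of order $\sqrt{d/n}$ when $d\le n\le c\,d\min\{J,d\}^2$.

For example, take Gaussian features with $J=d$ and $n=d^{3/2}$. A typical product then has about $\sqrt d$ sales and $d$ unknown coefficients, which cannot be estimated consistently. The optimal gap is nevertheless of order $d^{-1/2}$. Without product identities it is at least of order $d^{-1/4}$.

The explanation lies in the choice of norm. Weighted by market shares, the sampling noise in the product-by-feature matrix has squared Frobenius norm of order $Jd/n$, but squared spectral norm only of order $(J+d)/n$. Optimal prices depend on the customer through sums of attractions over products. These sums are nonlinear in the coefficients, and the errors in individual products are too large to linearize. Our main technical work shows that the spectral norm controls these sums anyway.

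## 2. Literature Review

Chen et al. (2021) obtain a gap of order $J^4d\sqrt{\log(nJd)/n}$ when all coefficients together have bounded $\ell_1$ norm. Their bound holds for each bounded feature vector and permits assortment constraints and nonidentically distributed data. Ours is an average over customers and needs a stronger condition on features. It allows every product to have a dense coefficient vector of constant Euclidean norm.

The closest recent work is Zhang et al. (2026), on joint assortment and pricing with cardinality constraints and feature-dependent price sensitivities. Their offline bound has order $n^{-1/2}$ and rests on a confidence region for the full parameter. Their online regret over $N$ customers has order $\sqrt{DN}$ up to logarithms, improving on Erginbas et al. (2025). Here $D$ is the parameter dimension, which is of order $Jd$ in our model. Javanmard et al. (2020) and Perivier and Goyal (2022) study contextual logit pricing with parameters shared across products.

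Additive dependence on two dimensions is known under low-rank assumptions (Kallus and Udell 2020, Cai et al. 2023). Those bounds grow with the rank. Kong et al. (2020) estimate the *value* of an optimal linear-bandit policy from fewer samples than parameters, whereas we learn the policy itself. One could also treat aggregate demand as a convex combination of ridge functions, in the manner of Barron (1993), and fit it to purchase indicators. Theorem 3(c) shows that this cannot attain our rate.

Several ingredients are borrowed. The reduction of logit optimization to a scalar equation is classical (Talluri and van Ryzin 2004, Li and Huh 2011, Gallego and Wang 2014). Comparing each alternative with a baseline goes back to Begg and Gray (1984), and Han et al. (2025) use it for offline assortments. Our estimator combines balancing weights (Hainmueller 2012, Zubizarreta 2015) with a spectral-norm residual like that of Candès and Plan (2011). The analysis iterates the Poincaré inequality, as in higher-order concentration (Götze and Sambale 2019), and uses Carleman's regularized determinant (Simon 2005, chapter 9).

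Section 3 describes the model and the method, Section 4 gives the guarantees, and Section 5 discusses open questions. The lemmas are proved in the appendix.

## 3. The Logit Model and a Balancing Estimator

A customer arrives with features $z\in\mathbb R^d$. The seller offers any assortment $S\subseteq[J]$ at prices $p\in[p_{\min},1]^J$, where $0<p_{\min}<1$. Write $x_j=(z,p_j)$ and $\theta_j=(\gamma_j,\beta_j)$. The attraction of product $j$ is
$$v_j(z,p_j)=\exp\{\alpha_j^*+\langle\gamma_j^*,z\rangle+\beta_j^*p_j\}=e^{\alpha_j^*+\langle\theta_j^*,x_j\rangle}.$$
The choice $y$ equals $0$, meaning no purchase, with probability $q_0=1/(1+\sum_{l\in S}v_l)$. It equals $j$ with probability $q_j=\mathbf 1\{j\in S\}q_0v_j$.

Expected revenue is $f_z(S,p)=\sum_jp_jq_j$, and $r(z)$ denotes its maximum. A policy $\pi$ maps features to offers, and its revenue gap is
$$\operatorname{Gap}(\pi)=\mathbb E_z\big[r(z)-f_z(\pi(z))\big].$$

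### 3.1. Spectral Balancing Approach

The data are $n$ records $(z_i,S_i,p_i,y_i)$. Put
$$\tilde x_{ij}=(1,z_i,p_{ij}),\qquad a_{ij}=\mathbf 1\{j\in S_i,\ y_i=0\}.$$
We omit $i$ for a generic record. Let $s_j=\mathbb P(y=j)$, let $n_j$ be the number of sales of product $j$, and let $\hat s_j=n_j/n$. If $n_j>0$, let $\bar x_j$ be the average of $\tilde x_{ij}$ over those sales.

The symbol $|\cdot|$ denotes the Euclidean norm. For weights $w_j\ge0$ with $\sum_jw_j\le1$, a vector $b$, and a matrix $X$ with rows $X_j$, define
$$|b|_w^2=\sum_jw_j|b_j|^2,\qquad \|X\|_w=\|\operatorname{diag}(\sqrt w)X\|_{\rm op}=\sup_{|b|_w\le1}\Big|\sum_jw_jb_jX_j\Big|.$$
Rows of weight zero are ignored. We repeatedly use
$$\|X\|_w^2\le\sum_jw_j|X_j|^2\le\max_j|X_j|^2,\qquad \big|(\langle u,X_j\rangle)_j\big|_w\le|u|\,\|X\|_w. \tag{1}$$

Fix a confidence level $\delta\in(0,1)$ and a constant $L\ge2$, and set
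$$\varepsilon=\frac{J+d+\log(1/\delta)}n,\qquad T=\varepsilon^{-1/4}.$$
We assume $\varepsilon\le1$. Let $\Psi$ be the convex function with $\Psi(0)=1$ and $\Psi'(u)=\min\{e^u,T+1\}$.

**Step 1 (Balance).** Reweight the nonbuyers to resemble the buyers of each product, by choosing $\hat\omega$ to solve
$$\min_\omega\ \Big\|\Big(\frac1n\sum_ia_{ij}\omega_{ij}\tilde x_{ij}-\bar x_j\Big)_j\Big\|_{\hat s} \tag{2}$$
subject to $1/T\le\omega_{ij}\le T$ and $\frac1n\sum_ia_{ij}(\omega_{ij}^2+\omega_{ij}^{-1})\le L$ for every $j$.

**Step 2 (Fit).** For each $j$ with $n_j>0$, choose $\hat\vartheta_j=(\hat\tau_j,\hat\theta_j)\in\mathbb R^{d+2}$ to minimize
$$\frac1n\sum_ia_{ij}\big[\Psi(\langle\vartheta,\tilde x_{ij}\rangle)-\hat\omega_{ij}\langle\vartheta,\tilde x_{ij}\rangle\big]. \tag{3}$$
Set $\hat\vartheta_j=0$ if $n_j=0$ or no minimizer exists. The fitted attraction is $\hat v_j(z,p_j)=\hat s_je^{\hat\tau_j+\langle\hat\theta_j,x_j\rangle}$.

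Both steps are convex programs of polynomial size, and $\omega\equiv1$ is feasible in (2).

### 3.2. From the Model to Prices

For $r\in[0,1]$, let
$$h(r,\beta)=\max_{p_{\min}\le p\le1}(p-r)e^{\beta p}.$$
The maximum is attained at $p^\circ(r,\beta)$, the projection of $r+1/\max\{-\beta,1\}$ onto $[p_{\min},1]$. Both $h$ and $p^\circ$ are Lipschitz on bounded sets. The function $h$ is nonincreasing in $r$, with $h(1,\beta)=0$. Hence
$$r=F(z,r):=\sum_jv_j(z,0)h(r,\beta_j^*) \tag{4}$$
has a unique solution in $[0,1]$. For that solution, substitution gives
$$r-f_z(S,p)=\frac{\sum_jv_j(z,0)\ell_j}{1+\sum_{j\in S}v_j(z,p_j)},\qquad \ell_j:=h(r,\beta_j^*)-\mathbf 1\{j\in S\}(p_j-r)e^{\beta_j^*p_j}\ge0. \tag{5}$$
Thus the solution is $r(z)$, and offering every product at price $p_j^*=p^\circ(r(z),\beta_j^*)$ is optimal.

Define $\hat F$ as in (4) from $\hat v_j$ and $\hat\beta_j$. Our policy $\hat\pi$ solves $\hat r=\hat F(z,\hat r)$ and offers every product at price $\hat p_j=p^\circ(\hat r,\hat\beta_j)$.

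## 4. Theory

**Assumption 1.**

a. *The records are i.i.d. and follow the model. The historical offer $(S,p)$ is independent of $z$, and new customers have the same feature distribution.*

b. *For every $j$, $\mathbb P(j\in S)\ge\nu>0$ and $\operatorname{Var}(p_j\mid j\in S)\ge\rho>0$.*

c. *We have $\max_j|\theta_j^*|\le R$ and $\sum_je^{\alpha_j^*}\le R$.*

As in Chen et al. (2021), the historical offers are not personalized. We treat $\nu$ as independent of $J$. For instance, uniformly random assortments have $\nu=1/2$. Part (c) keeps the no-purchase share away from zero, while individual products may have arbitrarily small shares.

**Assumption 2.**

a. *For every unit vector $u$, $\mathbb E\exp(\langle u,z\rangle^2/\psi^2)\le2$. Also, $\operatorname{Cov}(z)\succeq\rho I$.*

b. *For some independent centered Gaussian vector $\xi$, possibly zero, $\zeta=z+\xi$ satisfies the Poincaré inequality $\operatorname{Var}\phi(\zeta)\le\kappa\,\mathbb E|\nabla\phi(\zeta)|^2$ for all smooth square-integrable $\phi$.*

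Part (b) holds for Gaussian and strongly log-concave features. The noise $\xi$ is used only in the analysis, where it accommodates discrete features. A law supported in a ball of radius $a$, convolved with a standard Gaussian, has Poincaré constant at most $e^{4a^2}$ (Bardet et al. 2018, theorem 1.2). By tensorization, (b) holds for any number of independent bounded blocks, such as binary or dummy-coded attributes. It also holds for correlated features obtained from these by a linear map of bounded norm.

Constants $c,C>0$ may change between occurrences. They depend only on $R,\nu,\rho,\psi,\kappa,L$ and, where present, on an exponent $\eta$ or a radius $B$. They never depend on $J,d,n,\delta$. Every $\eta\in(0,1)$ is called **admissible**. When $z$ is Gaussian, $\eta=0$ is also admissible.

### 4.1. Estimation Error Bound

**Theorem 1 (Spectral Convergence Rate).** *Under Assumptions 1 and 2, there is a constant $L_0$ such that for each $L\ge L_0$ there is a constant $\varepsilon_0>0$ with the following property. If $\varepsilon\le\varepsilon_0$, then with probability at least $1-\delta$, for every admissible $\eta$,*
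$$\max_j|\hat\theta_j|\le C,\qquad \|\hat\theta-\theta^*\|_{\hat s}^2+\|\hat\theta-\theta^*\|_s^2\le C\varepsilon^{1-\eta}.$$

The buyers of a product are an exponential tilt of the nonbuyers who saw it. Accordingly, define
$$Z_j(\theta)=\mathbb E[a_je^{\langle\theta,x_j\rangle}],\qquad m_j=\nabla\log Z_j,\qquad H_j=\nabla^2\log Z_j.$$
For a matrix $\theta$, let $m(\theta)$ have rows $m_j(\theta_j)$. The proof uses four lemmas, all under Assumptions 1 and 2.

**Lemma 1 (Regularity).** *For $|\theta|\le B$, we have $c\le Z_j(\theta)\le C$, $|m_j(\theta)|\le C$, and $H_j(\theta)\succeq cI$. There is $c_1>0$, independent of $B$ and $L$, such that*
$$\mathbb E[a_j\min\{|\langle u,\tilde x_j\rangle|,1\}]\ge c_1\quad\text{for all unit }u.$$
*Moreover, $s_j=e^{\alpha_j^*}Z_j(\theta_j^*)$. Given $y=j$, the vector $x_j$ has mean $m_j(\theta_j^*)$ and sub-Gaussian norm at most $C$.*

The next lemma shows how errors cancel across products. Primes on random variables denote independent copies, and $\langle\cdot,\cdot\rangle$ is extended bilinearly to complex vectors.

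**Lemma 2 (Cancellation).** *Fix weights $w$, real vectors $|\theta_j|\le B$, and prices $p,p'\in[0,1]^J$. Put $x_j=(z,p_j)$ and $x_j'=(z',p_j')$. For complex $t$, $b$, and $X$, let*
$$\Phi(t)=\sum_jw_jb_j\,e^{t\langle\theta_j,x_j+x_j'\rangle}\langle X_j,x_j-x_j'\rangle.$$

a. *There is a constant $t_0\in(0,1)$ such that $\|\Phi(t)\|_{L^2}\le C|b|_w\|X\|_w$ whenever $|t|\le t_0$.*

b. *If $\max_j|X_j|\le2B$ and $\eta$ is admissible, then $\|\Phi(1)\|_{L^2}\le C|b|_w\|X\|_w^{1-\eta}$.*

Strong convexity lets us invert $m$ one row at a time, which controls only the Frobenius norm. We need to invert it in spectral norm.

**Lemma 3 (Inversion).** *If the rows of $\theta^0$ and $\theta^1$ have norm at most $B$, then for all weights $w$ and admissible $\eta$,*
$$\|\theta^1-\theta^0\|_w\le C\|m(\theta^1)-m(\theta^0)\|_w^{1-\eta}.$$

**Lemma 4 (Moment Matching).** *Let $\mu_j=e^{\hat\tau_j}Z_j(\hat\theta_j)$. For $L\ge L_0$ and $\varepsilon\le\varepsilon_0$, with probability at least $1-\delta$, we have $\max_j|\hat\vartheta_j|\le C$ and*
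$$\sum_j|\hat s_j-s_j|\le C\sqrt\varepsilon,\qquad \sum_j(s_j-2\hat s_j)_+\le C\varepsilon, \tag{6}$$
$$|\mu-\mathbf 1|_{\hat s}+\|m(\hat\theta)-m(\theta^*)\|_{\hat s}\le C\sqrt\varepsilon. \tag{7}$$

**Proof of Theorem 1.** Work on the event of Lemma 4. Lemma 3 and (7) give the bound with weights $\hat s$. Since all rows are bounded, every unit vector $u$ satisfies
$$\sum_js_j\langle u,\hat\theta_j-\theta_j^*\rangle^2\le2\|\hat\theta-\theta^*\|_{\hat s}^2+C\sum_j(s_j-2\hat s_j)_+.$$
Now apply (6). ∎

### 4.2. Revenue Bound

**Theorem 2 (Revenue Convergence Rate).** *Under Assumptions 1 and 2, with $L\ge L_0$ and $\varepsilon\le\varepsilon_0$, the following holds with probability at least $1-\delta$. For every $\eta\in(0,1)$,*
$$\operatorname{Gap}(\hat\pi)\le C_\eta\left(\frac{J+d+\log(1/\delta)}n\right)^{1-\eta}.$$
*If $z$ is Gaussian, the bound also holds with $\eta=0$.*

The proof rests on the accuracy of every bounded linear combination of the fitted attractions. Here $L^2$ norms are taken over a new customer, with the data fixed.

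**Proposition 1.** *On the event of Lemma 4, for every admissible $\eta$, and simultaneously for all $b\in[-1,1]^J$ and $p\in[0,1]^J$,*
$$\Big\|\sum_jb_j\big(\hat v_j(z,p_j)-v_j(z,p_j)\big)\Big\|_{L^2}\le C\varepsilon^{(1-\eta)/2}.$$

**Proof of Proposition 1.** Let $g_j(\theta)=e^{\langle\theta,x_j\rangle}/Z_j(\theta)$, where $x_j=(z,p_j)$ uses the given price. Then $v_j=s_jg_j(\theta_j^*)$ and $\hat v_j=\hat s_j\mu_jg_j(\hat\theta_j)$, so
$$\hat v_j-v_j=\hat s_j(\mu_j-1)g_j(\hat\theta_j)+(\hat s_j-s_j)g_j(\theta_j^*)+\hat s_j\big(g_j(\hat\theta_j)-g_j(\theta_j^*)\big).$$
Each $g_j$ appearing here has $L^2$ norm at most $C$. By (6) and (7), the first two terms contribute at most $C\sqrt\varepsilon$ to the sum.

For the third term, set $X=\hat\theta-\theta^*$ and $\theta^\lambda=\theta^*+\lambda X$. With $\mathbb E'$ denoting expectation over an independent historical record,
$$\frac{d}{d\lambda}g_j(\theta_j^\lambda)=g_j(\theta_j^\lambda)\langle X_j,x_j-m_j(\theta_j^\lambda)\rangle=\frac{\mathbb E'\big[a_j'e^{\langle\theta_j^\lambda,x_j+x_j'\rangle}\langle X_j,x_j-x_j'\rangle\big]}{Z_j(\theta_j^\lambda)^2}.$$
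Multiply by $\hat s_jb_j$ and sum. The result is $\mathbb E'[\mathbf 1\{y'=0\}\Phi(1)]$, where $\Phi$ has weights $\hat s$ and bounded coefficients $b_j\mathbf 1\{j\in S'\}/Z_j(\theta_j^\lambda)^2$.

Apply Jensen's inequality, bound the indicator of $y'=0$ by one, and condition on $(S',p')$, which is independent of $(z,z')$. Lemma 2(b) and Theorem 1, each with exponent $\eta/2$, bound the $L^2$ norm by
$$C\|X\|_{\hat s}^{1-\eta/2}\le C\varepsilon^{(1-\eta/2)^2/2}\le C\varepsilon^{(1-\eta)/2}.$$
Integrate over $\lambda\in[0,1]$. ∎

**Proof of Theorem 2.** Put $e_j=|\hat\beta_j-\beta_j^*|$. Theorem 1 and (1) give $\sum_js_je_j^2\le C\varepsilon^{1-\eta}$. Lemma 1 gives $\|v_j(z,0)\|_{L^2}\le Cs_j$.

The function $u\mapsto u-\hat F(z,u)$ has slope at least one, so $|\hat r-r|\le|\hat F(z,r)-F(z,r)|$. Because $h(1,\beta)=0$,
$$|\hat r-r|\le\int_0^1\Big|\sum_j\partial_uh(u,\hat\beta_j)\big(\hat v_j(z,0)-v_j(z,0)\big)\Big|\,du+C\sum_jv_j(z,0)e_j.$$
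The coefficients $\partial_uh(u,\hat\beta_j)$ are bounded and do not depend on $z$. Proposition 1 and Minkowski's inequality therefore give
$$\mathbb E_z(\hat r-r)^2\le C\varepsilon^{1-\eta}. \tag{8}$$

Fix $j$, and let $\phi(p)=(p-r)e^{\beta_j^*p}$ and $\hat\phi(p)=(p-\hat r)e^{\hat\beta_jp}$. Since $\hat p_j$ maximizes $\hat\phi$,
$$\ell_j\le(\phi-\hat\phi)(p_j^*)-(\phi-\hat\phi)(\hat p_j)\le\sup_{[0,1]}|\phi'-\hat\phi'|\,|p_j^*-\hat p_j|\le C(|\hat r-r|+e_j)^2.$$
Insert this in (5) and use $v_j(z,0)\le e^Rv_j(z,\hat p_j)$ to obtain
$$r(z)-f_z(\hat\pi(z))\le C(\hat r-r)^2+C\sum_jv_j(z,0)e_j^2.$$
Taking expectations finishes the proof. ∎

**Corollary 1 (Assortments and Price Menus).** *Keep the hypotheses of Theorem 2 on the historical data. Suppose that the seller and the oracle must price product $j$ from a finite menu $\mathcal P_j\subset[0,1]$, possibly a single price. With probability at least $1-\delta$, the plug-in policy has gap at most $C\varepsilon^{(1-\eta)/2}$ for every admissible $\eta$.*

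**Proof.** Replace $h$ by $h_j(r,\beta)=\max\{0,\max_{p\in\mathcal P_j}(p-r)e^{\beta p}\}$, where zero represents withholding the product. The plug-in policy takes a maximizer in each $h_j(\hat r,\hat\beta_j)$. The derivations of (5) and (8) are unchanged, and now $\ell_j\le C(|\hat r-r|+e_j)$. Bound the denominator in (5) below by one and apply Cauchy–Schwarz. ∎

**Corollary 2 (Learning While Selling).** *Suppose that $N$ customers arrive with i.i.d. Gaussian features, that Assumptions 1(c) and 2 hold, and that the seller can make random offers satisfying Assumption 1(a)–(b). Then expected cumulative revenue loss $C\sqrt{(J+d+\log N)N}$ is attainable.*

**Proof.** Make random offers to the first $n=\lceil\sqrt{(J+d+\log N)N}\rceil$ customers, and then use $\hat\pi$ with $\delta=1/(N+1)$. The loss is at most $n+CN\varepsilon+1$. If $n>N$ or $\varepsilon>\varepsilon_0$, the trivial bound $N$ suffices. ∎

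### 4.3. Lower Bounds

**Theorem 3.** *Let $z\sim N(0,I_d)$, $R\ge5$, and $p_{\min}\le1/4$. Let each historical offer contain all products at a common price, uniform on $\{1/2,1\}$. There is a universal $c>0$ such that, in each case below, every procedure incurs the stated loss with probability at least $1/4$ under some model satisfying Assumption 1.*

a. *For pricing, $\operatorname{Gap}\ge c\min\{1,(J+d)/n\}$.*

b. *For estimation, $\sum_js_j|\hat\gamma_j-\gamma_j^*|^2\ge c\min\{1,Jd/n\}$.*

c. *For pricing when each $y_i$ is replaced by $\mathbf 1\{y_i\ne0\}$ and $d\le n\le c\,d\min\{J,d\}^2$, $\operatorname{Gap}\ge c\sqrt{d/n}$.*

Theorems 2 and 3(a) identify the minimax gap in this setting, at confidence $4/5$, as $\Theta(\min\{1,(J+d)/n\})$ for all $J$, $d$, and $n$.

**Proof of Theorem 3.** In this proof, primes indicate a second model. We begin with three tools.

*Testing.* Index models by $\sigma\in\{\pm1\}^k$, with Hamming distance $d_H$. Suppose neighboring models have $n$-sample Kullback–Leibler (KL) divergence at most $1/50$. By Pinsker's inequality and Assouad's lemma (Tsybakov 2009), every decoder makes at least $0.45k$ errors in expectation under some model. It therefore makes at least $k/4$ errors with probability at least $1/4$.

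Suppose also that the losses of every decision satisfy
$$\mathcal L_\sigma+\mathcal L_{\sigma'}\ge ct^2d_H(\sigma,\sigma')/k. \tag{9}$$
Decode a decision as the model under which its loss is least. This shows that the loss is at least $ct^2$ with probability at least $1/4$ under some model.

*Divergence.* The Hessian of the logit log-partition function is at most $\operatorname{diag}(q_j)$, and $q_j\le v_j$. Hence the divergence for one record is at most
$$\tfrac12\,\mathbb E\sum_j\max\{v_j,v_j'\}(\log v_j-\log v_j')^2. \tag{10}$$

*Curvature.* If $\beta_j^*\in[-5,-3]$ and $p_j^*=r+1/|\beta_j^*|\in[1/4,1/2]$, then
$$\ell_j\ge c(p_j-p_j^*)^2. \tag{11}$$
For an offered product, integrate the derivative $\beta_j^*e^{\beta_j^*p}(p-p_j^*)$ of $(p-r)e^{\beta_j^*p}$. For a withheld product, use $\ell_j=h(r,\beta_j^*)\ge c$.

In particular, let every $\beta_j^*=-4$ and put $G(z)=\sum_jv_j(z,0)$. If $G\le e$, then $r\le Gh(0,-4)\le1/4$, so $p_j^*=r+1/4$ and $G=4re^{4r+1}$. For two such models, $|r-r'|\ge c|G-G'|$. Equations (5) and (11) then give, for every policy,
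$$\operatorname{Gap}+\operatorname{Gap}'\ge c\,\mathbb E\big[(G-G')^2\,W\,\mathbf 1\{G,G'\le e\}\big], \tag{12}$$
where $W=\sum_j\min\{v_j(z,0),v_j'(z,0)\}$.

*Part (a), the term $J/n$.* For $\sigma\in\{\pm1\}^J$ and $t\le1/20$, set
$$\gamma_j^*=0,\qquad -1/\beta_j^*=1/4+t\sigma_j,\qquad e^{\alpha_j^*}=\frac1{20J\,h(1/20,\beta_j^*)}.$$
Since $h(1/20,\beta_j^*)\ge e^{-5/4}/5>1/20$, we have $c/J\le e^{\alpha_j^*}\le1/J$. Equation (4) gives $r=1/20$ and $p_j^*=3/10+t\sigma_j$. Thus (5) and (11) imply (9). For neighboring models, (10) is at most $Ct^2/J$. Take $t^2=c\min\{1,J/n\}$.

*Part (a), the term $d/n$.* For $\sigma\in\{\pm1\}^d$ and $t\le1$, set $e^{\alpha_j^*}=1/J$, $\beta_j^*=-4$, and $\gamma_j^*=\gamma=t\sigma/\sqrt d$. The variables $U=\langle\gamma-\gamma',z\rangle$ and $V=\langle\gamma+\gamma',z\rangle$ are independent Gaussians with variance at most four. When $|U|,|V|\le1$, we have $G,G'\le e$, $W\ge1/e$, and $|G-G'|\ge|U|/e$.

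The right side of (12) is therefore at least $c|\gamma-\gamma'|^2$, which gives (9). For neighbors, (10) is at most $Ct^2/d$. Take $t^2=c\min\{1,d/n\}$. The larger of the two bounds proves (a).

*Part (b).* Keep $e^{\alpha_j^*}=1/J$ and $\beta_j^*=-4$, but let $\gamma_j^*=t\sigma_j/\sqrt d$ for $\sigma\in\{\pm1\}^{J\times d}$. Then $s_j\ge c/J$, so (9) holds with $k=Jd$. For neighbors, (10) is at most $Ct^2/(Jd)$. Take $t^2=c\min\{1,Jd/n\}$.

*Part (c).* Let $k=\lceil C_0\sqrt{n/d}\rceil$ for a large universal $C_0$. The restriction on $n$ ensures $2k\le\min\{J,d\}$. For $k\le d/2$, there are at least $e^{ckd}$ rank-$k$ orthogonal projections with pairwise $\|\Pi-\Pi'\|_F^2\ge ck$ (Szarek's entropy bound; see Pajor 1998).

Split the products into $2k$ groups, each with total $e^{\alpha_j^*}$ equal to $1/(2k)$, and set $\beta_j^*=-4$. Given $\Pi$, take an orthonormal basis $u_1,\dots,u_k$ of its range and assign the coefficient vectors $\pm u_l$ to the groups. Then
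$$G=\frac1k\sum_l\cosh\langle u_l,z\rangle\ge1,\qquad \mathbb EG=\sqrt e,\qquad \mathbb E(G-\sqrt e)^4\le C/k^2.$$

The degree-two Hermite component of $G$ is $\sqrt e\,(z^\top\Pi z-k)/(2k)$. Hence $c/k\le\mathbb E(G-G')^2\le C/k$. By the fourth-moment bound and Cauchy–Schwarz, the event $\max\{G,G'\}>e$ contributes at most $C/k^2$ to this expectation. Cauchy–Schwarz and the symmetry of the groups also give
$$1\le W\sum_je^{\alpha_j^*}\big(e^{-\langle\gamma_j^*,z\rangle}+e^{-\langle\gamma_j^{*\prime},z\rangle}\big)=W(G+G').$$
Thus the right side of (12) is at least $c/k$ when $C_0$ is large.

At common price $p$, the purchase indicator has log-odds $\log G-4p$. Its $n$-sample divergence is at most $Cn\,\mathbb E(G-G')^2\le Ckd/C_0^2$. For large $C_0$, Fano's inequality shows that every decoder errs with probability at least $1/2$ under some model. Decoding by least gap proves (c). ∎

## 5. Extensions and Future Work

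Under our assumptions, products and features make separate, additive demands on the data. A model can therefore support accurate personalized prices even when its product-level coefficients are unreliable.

The result relies on the scalar equation (4). Display limits, or product-specific interactions between price and features, make the decision depend on individual coefficient vectors, and our theorems do not cover them. We have not optimized the constants, which grow rapidly as $R$ increases or, outside the Gaussian case, as $\eta$ decreases. We have not tested the estimator numerically.

Three questions remain open: whether $\eta=0$ is attainable throughout Assumption 2, whether sub-Gaussian tails alone suffice, and what the sharp dependence on $\nu$ is.

## Appendix. Proofs of the Lemmas

Assumption 2(a) bounds every fixed moment of $\langle u,x_j\rangle$ and $e^{\langle u,x_j\rangle}$ for bounded $u$. It also ensures that the expectations below are entire functions of $t$. Applying Assumption 2(b) to linear functions gives $\operatorname{Cov}(\xi)\preceq\operatorname{Cov}(\zeta)\preceq\kappa I$, so $\zeta$ is sub-Gaussian too. The Poincaré inequality tensorizes to $(\zeta,\zeta')$ and extends to complex vector-valued functions by summing over coordinates.

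We use Hadamard's three-circles theorem in the following form. If $\phi$ is entire and $t_0,\eta\in(0,1)$, then
$$|\phi(1)|\le\Big(\max_{|t|=t_0}|\phi(t)|\Big)^{1-\eta}\Big(\max_{|t|=t_0^{1-1/\eta}}|\phi(t)|\Big)^\eta. \tag{13}$$
We write a row as $X_j=(X_j^z,X_j^p)$ to separate its feature and price coordinates.

### A.1. Proof of Lemma 1

Assumption 1(c) gives $\mathbb E[1/q_0]\le C$. By Markov's inequality, $\mathbb P(q_0e^{\langle\theta,x_j\rangle}<t^2)\le Ct$ for $t>0$. Consequently, if an event $A\subseteq\{j\in S\}$ is determined by $(z,S,p)$ and has probability at least a constant, then
$$\mathbb E[a_je^{\langle\theta,x_j\rangle}\mathbf 1_A]=\mathbb E[q_0e^{\langle\theta,x_j\rangle}\mathbf 1_A]\ge c. \tag{14}$$
The same argument applies to two independent records. Taking $A=\{j\in S\}$ shows $Z_j\ge c$. The upper bounds on $Z_j$ and $|m_j|$ follow from the moment bounds.

Put $D_j=x_j-x_j'$. The two-sample formula for a covariance reads
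$$H_j(\theta)=\frac{\mathbb E[a_ja_j'e^{\langle\theta,x_j+x_j'\rangle}D_jD_j^\top]}{2Z_j(\theta)^2}. \tag{15}$$
Given $j\in S$, the vector $x_j$ has bounded mean and covariance at least $\rho I$. Thus, for unit $u$ and given $j\in S\cap S'$, the variable $\langle u,D_j\rangle$ has second moment at least $c$ and fourth moment at most $C$. By Paley–Zygmund, its absolute value exceeds a positive constant with constant probability. Equations (14) and (15) give $H_j\succeq cI$. The same reasoning for $\langle u,\tilde x_j\rangle$, with $\theta=0$ in (14), gives $c_1$.

Finally, $q_j=e^{\alpha_j^*}\mathbf 1\{j\in S\}q_0e^{\langle\theta_j^*,x_j\rangle}$ gives the formulas for $s_j$ and the conditional mean. The law of $(z,S,p)$ given $y=j$ has density at most $e^{\langle\theta_j^*,x_j\rangle}/Z_j(\theta_j^*)$ relative to its unconditional law. This density is bounded in $L^2$, so Cauchy–Schwarz transfers the sub-Gaussian bound. ∎

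### A.2. Proof of Lemma 2

For $|t|\le1$, the price coordinate contributes at most $C\sum_jw_j|b_j||X_j^p|\le C|b|_w\|X\|_w$ in $L^2$. In the feature part, absorb the bounded factors $e^{t\beta_j(p_j+p_j')}$ into $b_j$.

Symmetry between $\xi$ and $\xi'$ gives
$$\mathbb E\big[e^{t\langle\gamma_j,\zeta+\zeta'\rangle}(\zeta-\zeta')\mid z,z'\big]=e^{t^2\gamma_j^\top\operatorname{Cov}(\xi)\gamma_j}\,e^{t\langle\gamma_j,z+z'\rangle}(z-z').$$
The first factor on the right has bounded reciprocal, which we also absorb into $b_j$. By Jensen's inequality, it suffices to bound $\Phi_0$, where for $k\ge0$
$$\Phi_k=\sum_jw_jb_je^{t\langle\gamma_j,\zeta+\zeta'\rangle}\langle X_j^z,\zeta-\zeta'\rangle\,(t\gamma_j)^{\otimes k},$$
$$U_k=\sum_jw_jb_je^{t\langle\gamma_j,\zeta+\zeta'\rangle}\,(t\gamma_j)^{\otimes k}\otimes X_j^z.$$
Apply the definition of $\|X\|_w$ for each choice of the first $k$ tensor indices, and sum the squares. This yields
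$$\mathbb E|U_k|^2\le C(|t|B)^{2k}|b|_w^2\|X\|_w^2.$$

Every $\Phi_k$ changes sign when $\zeta$ and $\zeta'$ are exchanged, so it has mean zero. Its gradients in $\zeta$ and $\zeta'$ are $\Phi_{k+1}+U_k$ and $\Phi_{k+1}-U_k$. The Poincaré inequality therefore gives
$$\mathbb E|\Phi_k|^2\le2\kappa\big(\mathbb E|\Phi_{k+1}|^2+\mathbb E|U_k|^2\big).$$
Choose $t_0<1$ with $2\kappa t_0^2B^2\le1/2$ and iterate. The remainder $(2\kappa)^k\mathbb E|\Phi_k|^2$ is at most $C2^{-k}|b|_w^2\max_j|X_j|^2$ and tends to zero. Summing the geometric series proves (a).

For (b), the triangle inequality gives $\|\Phi(t)\|_{L^2}\le C|b|_w$ on any fixed disk. Apply (13) to $t\mapsto\mathbb E[g\,\Phi(t)]$ and take the supremum over $\|g\|_{L^2}\le1$. This proves the claim for $\eta>0$.

If $z$ is Gaussian, take $\xi=0$ and $t=1$. Then $z-z'$ is centered and independent of $z+z'$. Conditioning on the sum gives $\mathbb E|\Phi_0|^2\le C\,\mathbb E|U_0|^2$, which proves the claim for $\eta=0$. ∎

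### A.3. Proof of Lemma 3

Delete rows of weight zero. Whitening $z$ changes the relevant norms and constants by bounded factors, so assume $\operatorname{Cov}(z)=I$. Put
$$\theta^\lambda=(1-\lambda)\theta^0+\lambda\theta^1,\qquad \bar H_j=\int_0^1H_j(\theta_j^\lambda)\,d\lambda,\qquad \Delta=m(\theta^1)-m(\theta^0).$$
Then $\theta_j^1-\theta_j^0=\bar H_j^{-1}\Delta_j$, with $\bar H_j\succeq cI$ and $|\Delta_j|\le C$. Define the entire matrix functions
$$K_j(t)=\int_0^1\frac{\mathbb E\big[a_ja_j'e^{t\langle\theta_j^\lambda,x_j+x_j'\rangle}(D_jD_j^\top-2I)\big]}{2Z_j(\theta_j^\lambda)^2}\,d\lambda.$$
By (15), $I+K_j(1)=\bar H_j$.

**Step 1: $\|K_j(t)\|_F\le C$ on every fixed disk.** Let $A$ be a real symmetric $d\times d$ matrix with $\|A\|_F=1$. The variable $Q=(z-z')^\top A(z-z')-2\operatorname{tr}A$ is the conditional expectation, given $(z,z')$, of the centered version of $(\zeta-\zeta')^\top A(\zeta-\zeta')$. Hence
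$$\mathbb EQ^2\le8\kappa\,\mathbb E|A(\zeta-\zeta')|^2\le16\kappa^2.$$
Cauchy–Schwarz now bounds the Frobenius norms of the real and imaginary parts of the feature block of $K_j(t)$. The moment bounds give $\|K_j(t)\|_{\rm op}\le C$, which controls the remaining row and column.

**Step 2: $\|(K_j(t)X_j)_j\|_w\le C\|X\|_w$ for $|t|\le t_0$.** We bound $\sum_jw_jb_j\langle u,K_j(t)X_j\rangle$ for complex $b,u$ with $|b|_w,|u|\le1$. The term containing $-2I$ is at most $C\sum_jw_j|b_j||\langle u,X_j\rangle|\le C\|X\|_w$.

In the other term, fix $\lambda$, condition on both offers, and write
$$\langle u,D_j\rangle=\langle u^z,z-z'\rangle+u^p(p_j-p_j').$$
The integrand becomes
$$\mathbf 1\{y=y'=0\}\big[\langle u^z,z-z'\rangle\,\Phi(t)+u^p\,\tilde\Phi(t)\big].$$
Here $\Phi$ is as in Lemma 2, with coefficients $b_j\mathbf 1\{j\in S\cap S'\}/(2Z_j(\theta_j^\lambda)^2)$, and $\tilde\Phi$ has those coefficients multiplied by $p_j-p_j'$. Cauchy–Schwarz and Lemma 2(a) prove the claim.

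A Neumann series now gives a constant $t_1\in(0,t_0]$ such that, for $|t|\le t_1$, every $I+tK_j(t)$ is invertible and
$$\big\|\big((I+tK_j(t))^{-1}\Delta_j\big)_j\big\|_w\le2\|\Delta\|_w. \tag{16}$$

**Step 3: Continuation to $t=1$.** The inverses in (16) may have poles outside this disk. We remove them with regularized determinants. For a complex square matrix $A$, let $\det_2(I+A)=e^{-\operatorname{tr}A}\det(I+A)$. Carleman's bounds are
$$|{\det}_2(I+A)|\le e^{\|A\|_F^2/2},\qquad \|e^{-\operatorname{tr}A}\operatorname{adj}(I+A)\|_{\rm op}\le e^{(1+\|A\|_F^2)/2}. \tag{17}$$
To verify them, apply $\sigma\le e^{(\sigma^2-1)/2}$ to all singular values of $I+A$ for the first, and to all but the smallest for the second.

The matrix $K_j(1)$ is real symmetric, and its eigenvalues $k$ satisfy $1+k\ge c$. Since $\log(1+k)-k\ge-k^2/(1+k)$, Step 1 gives $\det_2(\bar H_j)\ge c$.

Let $Y(t)$ be the entire matrix function with rows
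$$Y_j(t)=\frac{e^{-t\operatorname{tr}K_j(t)}\operatorname{adj}(I+tK_j(t))\,\Delta_j}{\det_2(\bar H_j)}.$$
Then $Y(1)=\theta^1-\theta^0$. By Step 1, (1), and (17), $\|Y(t)\|_w\le C$ on every fixed disk. For $|t|\le t_1$, its rows are those in (16) multiplied by the bounded scalars $\det_2(I+tK_j(t))/\det_2(\bar H_j)$. Thus $\|Y(t)\|_w\le C\|\Delta\|_w$ there.

Apply (13), with inner radius $t_1$, to $\sum_jw_jb_j\langle u,Y_j(t)\rangle$. Taking the supremum over $|b|_w,|u|\le1$ proves the lemma for $\eta>0$.

**Step 4: Gaussian features.** Shifting the Gaussian mean gives
$$Z_j(\theta)=\mathbb E[e^{\langle\gamma,z\rangle}]\,Q_j(\theta),\qquad Q_j(\theta)=\mathbb E\big[\mathbf 1\{j\in S\}e^{\beta p_j}q_0(z+\gamma,S,p)\big]\ge c.$$
Therefore $H_j-I$ equals $\nabla^2\log Q_j$ minus the projection onto the price coordinate. With $\bar\gamma=\sum_lq_l\gamma_l^*$,
$$\nabla_zq_0=-q_0\bar\gamma,\qquad \nabla_z^2q_0=q_0\Big(2\bar\gamma\bar\gamma^\top-\sum_lq_l\gamma_l^*\gamma_l^{*\top}\Big).$$
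Also, $|\bar\gamma|\le R$ and $\mathbb Eq_l(z+\gamma,S,p)\le Ce^{\alpha_l^*}$. Differentiating $\log Q_j$ and integrating along the path yields
$$|(\bar H_j-I)\Delta_j|\le C|\Delta_j^p|+C\sum_le^{\alpha_l^*}|\langle\gamma_l^*,\Delta_j^z\rangle|.$$
By (1) and Assumption 1(c), the $|\cdot|_w$ norm of the right side is at most $C\|\Delta\|_w$. Since
$$\theta_j^1-\theta_j^0=\Delta_j-\bar H_j^{-1}(\bar H_j-I)\Delta_j,$$
another application of (1) proves the lemma with $\eta=0$. ∎

### A.4. Proof of Lemma 4

We use Bernstein's inequality and standard nets of Euclidean balls (Vershynin 2018). Because $n\varepsilon=J+d+\log(1/\delta)$, a failure probability $e^{-Cn\varepsilon}$ permits a union bound over $e^{O(J+d)}$ events. We choose constants so that all failure probabilities below total at most $\delta$.

Define
$$M_j(\vartheta)=\mathbb E[a_je^{\langle\vartheta,\tilde x_j\rangle}\tilde x_j],\qquad \vartheta_j^*=(-\log Z_j(\theta_j^*),\ \theta_j^*).$$
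By Lemma 1, $|\vartheta_j^*|\le B_0$ for a constant $B_0$ independent of $L$, and $M_j(\vartheta_j^*)=(1,m_j(\theta_j^*))$. Set $B=\max\{B_0,4(1+L)^2/c_1^2\}$.

**Step 1: Shares.** Simultaneously for all $A\subseteq[J]$, Bernstein's inequality gives
$$|\hat s(A)-s(A)|\le C\big(\sqrt{s(A)\varepsilon}+\varepsilon\big).$$
Taking $A=\{j:\hat s_j>s_j\}$, its complement, and $A=\{j:s_j>2\hat s_j\}$ proves (6).

**Step 2: Buyers.** Condition on all choices $y_i$. By Lemma 1, the vectors $\sqrt{n_j}(\bar x_j-M_j(\vartheta_j^*))$ are independent, centered, and uniformly sub-Gaussian. Every bilinear form of the matrix with these rows, at fixed unit vectors, is therefore uniformly sub-Gaussian. A union bound over $1/4$-nets of the two spheres gives
$$\|\bar x-M(\vartheta^*)\|_{\hat s}\le C\sqrt\varepsilon. \tag{18}$$

**Step 3: Nonbuyers.** Let $\chi(u)$ be either $\Psi'(u)$ or the projection of $e^u$ onto $[1/T,T]$. We claim that
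$$\max_j\sup_{|\vartheta|\le B}\Big|\frac1n\sum_ia_{ij}\chi(\langle\vartheta,\tilde x_{ij}\rangle)\tilde x_{ij}-M_j(\vartheta)\Big|\le C\sqrt\varepsilon. \tag{19}$$
The bias is at most $C\sqrt\varepsilon$ because $|\chi(u)-e^u|\le T^{-2}(e^{3u}+e^{-u})$.

For the fluctuation, consider $\phi_{\vartheta,u}=a_j\chi(\langle\vartheta,\tilde x_j\rangle)\langle u,\tilde x_j\rangle$ with $|\vartheta|\le B$ and $|u|\le1$. For two indices at distance $\varrho$, the difference is at most $\min\{2T,G\}\,Y$ in absolute value, where
$$G=1+e^{\langle\vartheta_1,\tilde x_j\rangle}+e^{\langle\vartheta_2,\tilde x_j\rangle},\qquad Y=|\langle\vartheta_1-\vartheta_2,\tilde x_j\rangle\langle u_1,\tilde x_j\rangle|+|\langle u_1-u_2,\tilde x_j\rangle|.$$
We have $\|G\|_{L^4}\le C$ and $\|Y\|_{L^k}\le Ck\varrho$. For $k\ge2$, the $k$th absolute moment of the difference is thus at most
$$(2T)^{k-2}\|G\|_{L^4}^2\|Y\|_{L^{2k}}^k\le k!\,T^{k-2}(C\varrho)^k.$$
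By Bernstein's inequality, its centered sample mean exceeds $C\varrho(\sqrt{\ell/n}+T\ell/n)$ in absolute value with probability at most $2e^{-\ell}$.

Chain from $\phi_{0,0}=0$ through $2^{-m}$-nets of the index set, whose sizes are at most $e^{C(m+1)d}$. Use $\ell=C(m+1)n\varepsilon$ at level $m$, and take a union bound over links, levels, and products. The fluctuation is at most
$$C\sum_{m\ge0}2^{-m}\big(\sqrt{(m+1)\varepsilon}+T(m+1)\varepsilon\big)\le C\sqrt\varepsilon.$$
This proves (19). The same argument applies to $a_j\min\{|\langle u,\tilde x_j\rangle|,1\}$. For small $\varepsilon_0$, Lemma 1 then gives
$$\frac1n\sum_ia_{ij}|\langle u,\tilde x_{ij}\rangle|^{1/2}\ge c_1/2\quad\text{for all }j\text{ and all unit }u. \tag{20}$$

**Step 4: The balancing program.** Let $\omega_{ij}^*$ be the projection of $e^{\langle\vartheta_j^*,\tilde x_{ij}\rangle}$ onto $[1/T,T]$. The variables $a_{ij}(\omega_{ij}^{*2}+1/\omega_{ij}^*)$ lie in $[0,2T^2]$, and their means and variances are bounded independently of $L$. Since $T^2\varepsilon\le1$, Bernstein's inequality bounds all $J$ sample means by a constant $L_0\ge2$.

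Thus $\omega^*$ is feasible when $L\ge L_0$. By (18) and (19), its objective in (2) is at most $C\sqrt\varepsilon$. The same bound holds for the minimizer $\hat\omega$.

**Step 5: Boundedness.** For $0<\omega\le T$ and all real $u$,
$$\Psi(u)-\omega u\ge\min\{\omega,1\}|u|-\omega^2.$$
For $u\le0$, this follows from $\Psi\ge0$. For $u>0$, the tangent at $\log(1+\omega)$ gives $\Psi(u)\ge(1+\omega)u+1-\omega^2$.

Put $u_i=\langle\vartheta,\tilde x_{ij}\rangle$. Cauchy–Schwarz, the constraints on $\hat\omega$, and (20) give
$$\frac1n\sum_ia_{ij}\min\{\hat\omega_{ij},1\}|u_i|\ge\frac{\big(\frac1n\sum_ia_{ij}|u_i|^{1/2}\big)^2}{1+L}\ge\frac{c_1^2|\vartheta|}{4(1+L)}.$$
The objective (3) is therefore at least $c_1^2|\vartheta|/(4(1+L))-L$, and it is at most one at zero. Hence a minimizer exists, and every minimizer has norm at most $B$.

**Step 6: Conclusion.** For $n_j>0$, the first-order condition for (3) is
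$$\frac1n\sum_ia_{ij}\Psi'(\langle\hat\vartheta_j,\tilde x_{ij}\rangle)\tilde x_{ij}=\frac1n\sum_ia_{ij}\hat\omega_{ij}\tilde x_{ij}.$$
Combining it with (18), (19), and Step 4 gives $\|M(\hat\vartheta)-M(\vartheta^*)\|_{\hat s}\le C\sqrt\varepsilon$.

Now $M_j(\hat\vartheta_j)=\mu_j(1,m_j(\hat\theta_j))$. The first column gives $|\mu-\mathbf 1|_{\hat s}\le C\sqrt\varepsilon$. The remaining columns differ from $m(\hat\theta)-m(\theta^*)$ by the rows $(\mu_j-1)m_j(\hat\theta_j)$. By (1) and Lemma 1, that matrix also has norm at most $C\sqrt\varepsilon$. This proves (7). ∎
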